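\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Hi}{\mathbf{H}_\infty}
\newcommand{\RH}{\mathbf{RH}_\infty}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\Le}{\mathcal{L}_{2e}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp limits on triangular factorizations\\ in IQC and graph separation stability results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that two bounded causal systems satisfy complementary integral quadratic constraints (IQCs), one of them strictly, with a rational positive-negative multiplier. Then a $J$-spectral factor $\Psi$ of the multiplier separates their graphs over every finite horizon, while the classical triangular factor may fail to do so. This paper determines how much is lost by insisting on a triangular time-invariant filter when the multiplier may be changed at will. Let $\eta=\|\Psi_{12}\Psi_{22}^{-1}\|_\infty$, and scale the first system by $\tau\in(0,1]$. A square lower triangular filter, that is, a conic sector condition, always works for $\tau\le(1-\eta)^2/(1+\eta)^2$. A rational lower triangular filter with extra rows always works for $\tau<1-\eta^2$. Both constants are optimal in the worst case, already for scalar linear time-varying systems and a second-order $\Psi$. Square or rational upper triangular filters do no better on these examples. Hence rational triangular filters may certify only an arbitrarily small fraction of the gain allowed by the IQC theorem. In contrast, a triangular filter with finitely many delays always reaches $\tau=1$, although no fixed number of delays improves the worst-case constant $1-\eta^2$.
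\end{abstract}

\section{Motivation}

There are two standard ways of proving feedback stability from quadratic constraints. The IQC theorem \citep{MR97} combines frequency-domain inequalities with a homotopy. Graph separation \citep{Zames66,Teel96} uses inequalities over every finite horizon, written in terms of a stable filter. The filter is obtained by factorizing the multiplier, and for rational positive-negative multipliers there are two well known choices:
\begin{itemize}
\item the \emph{triangular} factorization \citep{Goh96}, which is designed so that the IQC of one system survives truncation;
\item the \emph{$J$-spectral} factorization \citep{Seiler15}, in which the filter has a stable inverse.
\end{itemize}
Triangular filters are the language of the classical theory. A square one with a stable inverse amounts to one loop transformation, two weights and a small gain condition, which is the conic sector condition of \citet{SA81}. Adding several conic constraints on the same system gives a triangular filter with more rows. Triangular factors are also used in IQC synthesis \citep{VS14}.

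\citet{CS17} proved that the $J$-spectral factorization is \emph{doubly-hard}: the constraints on both systems survive truncation. They also gave a multiplier whose lower triangular factorization is not doubly-hard, and concluded that triangular factorizations cannot deliver the equivalence between the two theories. Their argument keeps the multiplier fixed. It leaves open whether some other multiplier gives a triangular proof for the same loop, and in their example one does (Section~\ref{sec:disc}). Later work has avoided the choice of factorization by adding a terminal cost \citep{SV18}, and has applied $J$-spectral factors to converse theorems \citep{KK19} and to scaled graphs \citep{BP26}. We know of no earlier result that rules out triangular proofs over all multipliers, or that bounds their conservatism.

This paper does both. Given a pair $(\Delta_1,\Delta_2)$ with a $J$-spectral proof, we ask for which $\tau$ the pair $(\tau\Delta_1,\Delta_2)$ has a lower triangular proof. The worst-case answer depends on a single number $\eta<1$, which measures how far the $J$-spectral factor is from being lower triangular:
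\begin{center}
\begin{tabular}{lc}
\hline
Lower triangular time-invariant filter & Worst-case supremum of $\tau\le1$\\
\hline
square & $(1-\eta)^2/(1+\eta)^2$\\
rational, any number of rows & $1-\eta^2$\\
stably invertible $(1,1)$ block & $1-\eta^2$\\
at most $d$ delays, for any fixed $d$ & $1-\eta^2$\\
any finite number of delays & $1$\\
\hline
\end{tabular}
\end{center}
Thus the conclusion of \citet{CS17} holds in a much stronger form for rational filters, but triangular filters with delays do recover the full equivalence.

Section~\ref{sec:iqc} recalls the two kinds of stability condition. Section~\ref{sec:tri} constructs the triangular filters. Section~\ref{sec:ex} builds a pair of systems on which they cannot be improved. Section~\ref{sec:cmp} states the sharpness result and discusses it, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{IQC and graph separation conditions}\label{sec:iqc}

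Signals are real, and $\Hi$ denotes the stable transfer functions, rational or not, that map real signals to real signals. We write $P_T$ for truncation at time $T$, and $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$ for the truncated norm and inner product. Throughout, $\Delta_1:\Le^m\to\Le^l$ and $\Delta_2:\Le^l\to\Le^m$ are bounded causal operators, and $x=(v,w)$. The \emph{graph} of $\Delta_1$ consists of the signals $(v,\Delta_1v)$. The \emph{inverse graph} of $\Delta_2$ consists of the signals $(\Delta_2w,w)$.

\begin{definition}
Let $\Pi\in\mathbf{RL}_\infty^{(m+l)\times(m+l)}$ be Hermitian on the imaginary axis, and put $\sigma(x)=\frac1{2\pi}\int\widehat x^*\Pi\widehat x\,\mathrm d\omega$. We say that $\Pi$ \emph{separates} $(\Delta_1,\Delta_2)$ if, for some $\epsilon>0$, it is positive-negative ($\Pi_{11}\ge\epsilon I$ and $\Pi_{22}\le-\epsilon I$ on the axis) and
\[
\sigma(v,\Delta_1v)\ge0,\qquad \sigma(\Delta_2w,w)\le-\epsilon\|w\|^2\qquad\text{for all }v,w\in\Lt .
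\]
\end{definition}

\begin{definition}
A \emph{filter} is a $2\times2$ block matrix $\Phi\in\Hi$, with any finite number of rows in each block. Its truncated form is
\[
Q_T(x)=\|\Phi_{11}v+\Phi_{12}w\|_T^2-\|\Phi_{21}v+\Phi_{22}w\|_T^2 .
\]
It is a \emph{certificate} for $(\Delta_1,\Delta_2)$ if there is $\epsilon>0$ such that, for all $T>0$, we have $Q_T(x)\ge0$ on the graph of $\Delta_1$ and $Q_T(x)\le-\epsilon\|x\|_T^2$ on the inverse graph of $\Delta_2$.
\end{definition}

A well-posed interconnection with a certificate is $\Lt$-stable \citep{Teel96}. The two definitions are linked by the following result, where $J=\diag(I_m,-I_l)$.

\begin{theorem}[\citealp{Seiler15,CS17}]\label{thm:known}
If $\Pi$ separates $(\Delta_1,\Delta_2)$, then $\Pi=\Psi^\sim J\Psi$ for some $\Psi$ with $\Psi,\Psi^{-1}\in\RH$. Every such $J$-spectral factor $\Psi$ is a certificate for $(\Delta_1,\Delta_2)$.
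\end{theorem}

A certificate need not factorize any prescribed multiplier. Excluding a class of certificates therefore excludes doubly-hard factorizations in that class for every multiplier that separates the pair.

\section{Triangular factorizations}\label{sec:tri}

\begin{definition}
A filter is \emph{lower triangular} if $\Phi_{12}=0$, and \emph{upper triangular} if $\Phi_{21}=0$. A triangular filter
\begin{itemize}
\item is \emph{square} if $\Phi_{11}$ and $\Phi_{22}$ are square;
\item is of \emph{Goh type} if $\Phi_{11}$ (in the lower case) or $\Phi_{22}$ (in the upper case) is square with inverse in $\Hi$;
\item has \emph{at most $d$ delays} if $\Phi(s)=\sum_{i=0}^d\Phi^{(i)}(s)e^{-st_i}$, with $\Phi^{(i)}\in\RH$ and $0=t_0<\dots<t_d$.
\end{itemize}
\end{definition}

The second property is the one used in the truncation argument of \citet{Goh96}. Filters in the first two classes may be irrational. Rational filters are the case $d=0$ of the third.

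\begin{lemma}\label{lem:normal}
Let $\Psi$ be a $J$-spectral factor of a rational positive-negative multiplier. Then $\Psi_{11}^{-1},\Psi_{22}^{-1}\in\RH$, and both $Y=\Psi_{12}\Psi_{22}^{-1}$ and $Z=\Psi_{21}\Psi_{11}^{-1}$ have norm less than one.
\end{lemma}

\begin{proof}
On the extended imaginary axis the sign conditions read $|\Psi_{21}\xi|<|\Psi_{11}\xi|$ and $|\Psi_{12}\xi|<|\Psi_{22}\xi|$ for $\xi\ne0$. So the diagonal blocks are invertible there, and $Y,Z$ have $\mathbf L_\infty$ norm less than one. In the identity $\det\Psi=\det\Psi_{11}\det\Psi_{22}\det(I-ZY)$, the left side and the last factor have winding number zero. By the argument principle, $\det\Psi_{11}\det\Psi_{22}$ has no zero in the right half plane.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Pi$ separate $(\Delta_1,\Delta_2)$, let $\Psi$ be a $J$-spectral factor of $\Pi$, and put $\eta=\|\Psi_{12}\Psi_{22}^{-1}\|_\infty$. For $\tau\in(0,1]$, the pair $(\tau\Delta_1,\Delta_2)$ has a lower triangular certificate which
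\begin{enumerate}
\item[(a)] is square and rational with a stable inverse, if $\tau\le(1-\eta)^2/(1+\eta)^2$;
\item[(b)] is rational and of Goh type, if $\tau<1-\eta^2$;
\item[(c)] has finitely many delays, with no further condition on $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal} we may take $\Psi_{11}v$ and $\Psi_{22}w$ as new signals. This commutes with scaling by $\tau$, preserves the three classes of filters, and changes truncated norms by bounded factors. So assume $\Psi=\left[\begin{smallmatrix}I&Y\\Z&I\end{smallmatrix}\right]$. Put
\[
D_T(v,v')=\langle v,v'\rangle_T-\langle Zv,Zv'\rangle_T,\qquad N_T(w)=\|w\|_T^2-\|Yw\|_T^2 ,
\]
and $D_T(v)=D_T(v,v)$. Both $D_T(v)$ and $N_T(w)$ are nonnegative. Let $V_T$ be the truncated form of $\Psi$, and define
\begin{equation}\label{eq:V}
V_T^\tau(v,w)=\tau V_T(v,w/\tau)=\tau D_T(v)+2\langle v,Yw\rangle_T-2\langle Zv,w\rangle_T-\tau^{-1}N_T(w).
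\end{equation}
This is nondecreasing in $\tau$. By Theorem~\ref{thm:known} it is nonnegative on the graph of $\tau\Delta_1$. Hence any filter with $V_T^\tau\le Q_T\le V_T$ for all $T$ is a certificate for $(\tau\Delta_1,\Delta_2)$. If $\eta=0$ we use $\Psi$ itself. Assume $\eta>0$, drop the subscript $T$, and write $y=Yw$.

(a) Put $\kappa=(1+\eta)/(1-\eta)$. It suffices to treat $\tau=\kappa^{-2}$. Take
\[
\Phi=\kappa^{-1/2}\begin{bmatrix}I&0\\Z&\kappa(I-ZY)\end{bmatrix},
\]
which has a stable inverse. With $r=w-Zy$ we have
\[
Q=\kappa^{-1}D(v)-2\langle Zv,r\rangle-\kappa\|r\|^2,\qquad
\langle v,y\rangle-\langle Zv,w\rangle=D(v,y)-\langle Zv,r\rangle .
\]
Put $\lambda=\kappa/(\kappa-1)=(1+\eta)/(2\eta)\ge1$. Completing the square in the form $D$ gives
\begin{align*}
V-Q&=(1-\kappa^{-1})D(v)+2D(v,y)+\kappa\|r\|^2-N(w)\ \ge\ \kappa\|r\|^2-N(w)-\lambda D(y),\\
Q-V^\tau&=(\kappa^{-1}-\kappa^{-2})D(v)-2D(v,y)-\kappa\|r\|^2+\kappa^2N(w)\ \ge\ \kappa\big(\kappa N(w)-\|r\|^2-\lambda D(y)\big).
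\end{align*}
By homogeneity, let $\|w\|=1$. Put $u=\|Zy\|\le\|y\|\le\eta$, so that $1-u\le\|r\|\le1+u$ and $\lambda(\eta^2-u^2)\le(1+\eta)(\eta-u)$. Then
\begin{align*}
N(w)+\lambda D(y)&\le1-\eta^2+\lambda(\eta^2-u^2)\le(1+\eta)(1-u)\le\kappa\|r\|^2,\\
\|r\|^2+\lambda D(y)&\le(1+u)^2+(1+\eta)(\eta-u)\le(1+\eta)^2\le\kappa N(w).
\end{align*}
Hence $V^\tau\le Q\le V$.

(b) Define $\nu$ by $1+\nu=(\tau^{-1}-1)(\eta^{-2}-1)$. The hypothesis says that $\nu>0$. Take
\[
Q=V-(1+\nu)\|y\|^2=(1+\nu^{-1})\|v\|^2-\|\nu^{-1/2}v-\nu^{1/2}Yw\|^2-\|Zv+w\|^2 .
\]
This is the form of a rational lower triangular filter of Goh type, and $Q\le V$. Moreover $V-V^\tau\ge(\tau^{-1}-1)N(w)\ge(1+\nu)\|y\|^2$, so $Q\ge V^\tau$.

(c) See Appendix~\ref{app:delay}.
\end{proof}

\section{A worst-case pair of systems}\label{sec:ex}

Let $m=l=1$. Fix an integer $d\ge0$ and parameters $\eta,\gamma,\rho\in(0,1)$ and $R>1$. Define
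\begin{equation}\label{eq:ex}
b(s)=\prod_{k=0}^d\frac{R^{2k}-s}{R^{2k}+s},\qquad
\Psi(s)=\begin{bmatrix}1&Y(s)\\Z(s)&1\end{bmatrix}=\begin{bmatrix}1&\eta\,b(s)\\-\gamma\,b(s/R)&1\end{bmatrix}.
\end{equation}
Then $\Psi$ has degree $2d+2$ and a stable inverse. The multiplier $\Pi=\Psi^\sim J\Psi$ has $\Pi_{11}=1-\gamma^2$ and $\Pi_{22}=\eta^2-1$, so it is positive-negative. We keep the notation~\eqref{eq:V}.

The systems will approximately reproduce every trajectory that the truncated constraints allow. To achieve this we play different trajectories in successive time windows, as in the necessity proofs of \citet{MT93} and \citet{Shamma94}.

Let $\mathcal C$ be the set of pairs $(a,a')$ of compactly supported scalar signals in $\Lt[0,\infty)$ with $\|a'\|_t\le\|a\|_t$ for all $t$. For each such pair, some causal linear contraction maps $a$ to $a'$. This is due to \citet{Lance69}, and it can be checked directly. The map $(U_a\phi)(t)=a(t)\phi(\|a\|_t^2)$ is a contraction, by a change of variable. It satisfies $P_tU_a=U_aP_{\|a\|_t^2}$ and $U_a^*a=\mathbf 1_{[0,\|a\|^2]}$. Hence $U_{a'}U_a^*$ maps $a$ to $a'$, and it is causal because $\|a'\|_t\le\|a\|_t$.

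Choose a dense sequence $(a_k,a_k')$ in $\mathcal C$, with supports in $[0,T_k]$ and $T_k\ge1$. Divide $[0,\infty)$ into consecutive windows of lengths $T_k$. Let $\Gamma$ be the causal linear contraction that acts separately on each window, and on the $k$th one as a shifted copy of $U_{a_k'}U_{a_k}^*$. Define
\begin{equation}\label{eq:pair}
\Delta_1=(I-\Gamma Y)^{-1}(\Gamma-Z),\qquad \Delta_2^0=(I-\Gamma Z)^{-1}(\Gamma-Y),\qquad \Delta_2=\rho\Delta_2^0 .
\end{equation}
These operators are linear, bounded and causal. In terms of $z=\Psi x$, the graph of $\Delta_1$ is $z_2=\Gamma z_1$, and the inverse graph of $\Delta_2^0$ is $z_1=\Gamma z_2$.

\begin{lemma}\label{lem:pair}
The multiplier $\Pi$ separates $(\Delta_1,\Delta_2)$. For every $\tau\in[0,1]$, the interconnection of $\tau\Delta_1$ and $\Delta_2$ is well-posed and stable.
\end{lemma}

\begin{proof}
We have $V_T\ge0$ on the graph of $\Delta_1$. By~\eqref{eq:V} the same holds on the graph of $\tau\Delta_1$ for $\tau\in[0,1]$. If $v=\Delta_2^0w$, then $V_T(v,w)\le0$, so
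\[
V_T(\rho v,w)=\rho V_T(v,w)-\rho(1-\rho)D_T(v)-(1-\rho)N_T(w)\le-(1-\rho)(1-\eta^2)\|w\|_T^2 .
\]
Letting $T\to\infty$ gives the first claim.

For $v\in\Lt$ put $w=\tau\Delta_1v$, $x=(v,w)$, $x'=(\Delta_2w,w)$ and $e=(I-\tau\Delta_2\Delta_1)v$. Then $x-x'=(e,0)$, and for a fixed $\epsilon>0$,
\[
\epsilon\|x'\|^2\le\sigma(x)-\sigma(x')\le\|\Pi\|_\infty\|e\|\,(\|e\|+2\|x'\|).
\]
Thus $\|v\|\le C\|e\|$ with $C$ independent of $\tau$. Starting from $\tau=0$, Neumann series in steps of fixed length give a bounded causal inverse of $I-\tau\Delta_2\Delta_1$ for all $\tau\in[0,1]$.
\end{proof}

Filters are time-invariant, so test signals may start at any time. From here on a \emph{test signal} is an element of $\Lt(\mathbb R)$ that vanishes near $-\infty$, and truncated norms are taken over $(-\infty,T]$. Call a filter \emph{$\tau$-valid} if there is $\epsilon>0$ such that, for every test signal $x$ and every $T$,
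\begin{align}
V_t^\tau(x)\ge0\ \text{ for all }t\le T\quad&\Longrightarrow\quad Q_T(x)\ge0,\label{eq:S1}\\
V_t(x)\le0\ \text{ for all }t\le T\quad&\Longrightarrow\quad Q_T(x)\le-\epsilon\|x\|_T^2.\label{eq:S2}
\end{align}
By~\eqref{eq:V}, a $\tau$-valid filter is also valid for every smaller positive $\tau$.

\begin{lemma}\label{lem:valid}
If $\Phi$ is a certificate for $(\tau_0\Delta_1,\Delta_2)$ with $\tau_0\in(0,1]$, then $\Phi\diag(\rho,1)$ is $\rho\tau_0$-valid.
\end{lemma}

\begin{proof}
Put $\tau=\rho\tau_0$. By linearity, $\Phi\diag(\rho,1)$ is a certificate for $(\tau\Delta_1,\Delta_2^0)$. Let $Q$ be its form. The signal $x_k=\diag(1,\tau)\Psi^{-1}(a_k,a_k')$, shifted to the start of the $k$th window, lies in the graph of $\tau\Delta_1$. By time invariance, $Q_T(x_k)\ge0$ for all $T$.

Let $x$ satisfy the hypothesis of~\eqref{eq:S1}, and shift it so that it vanishes for negative time. Then $P_T\Psi(v,w/\tau)\in\mathcal C$. So the signals $x_k$ come arbitrarily close to $x$ in $\Lt[0,T]$, and $Q_T(x)\ge0$. The same argument with $\Psi^{-1}(a_k',a_k)$ gives~\eqref{eq:S2}.
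\end{proof}

\begin{lemma}\label{lem:square}
Every square triangular $\tau$-valid filter has $\Phi_{22}^{-1}\in\Hi$. Fix $d$, $\eta$ and $\tau\le1$ with $\tau>(1-\eta)^2/(1+\eta)^2$. If $1-\gamma$ and $1/R$ are small enough, no square lower triangular filter is $\tau$-valid.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:square}.
\end{proof}

Lemma~\ref{lem:square} comes from the analyticity of the centre of a conic sector. With extra rows the obstruction lies in the time domain instead. For a lower triangular filter, $-Q_T(0,w)=\|\Phi_{22}w\|_T^2$ can only grow with $T$. By contrast, $-V_T(0,w)=N_T(w)$ can rise to almost $\|w\|^2$ while the all-pass factor stores the energy of $w$. It then falls to $(1-\eta^2)\|w\|^2$ as that energy is released.

\begin{lemma}\label{lem:tall}
For integers $d\ge0$ and $n\ge4$ there is $R_0$ such that the following holds for all $R\ge R_0$, $\eta,\gamma\in(0,1)$ and $\tau\in(0,1]$. Put
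\[
g=\frac{\sqrt{(1-\eta^2)(1-\gamma^2)}}{2(\eta+\gamma)} .
\]
Let $\Phi$ be a $\tau$-valid triangular filter which is of Goh type or has at most $d$ delays. If $\Phi$ is lower triangular, then $\tau<1-\eta^2+9/n+g$. If it is upper triangular, then $\tau<1-\gamma^2+9/n+g$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tall}.
\end{proof}

\section{Comparison between triangular and $J$-spectral results}\label{sec:cmp}

\subsection{Sharpness}

\begin{theorem}\label{thm:lower}
Let $\eta\in(0,1)$, $\delta>0$ and an integer $d\ge0$ be given. There are scalar, bounded, causal, linear time-varying systems $\Delta_1,\Delta_2$ with the following properties. They are separated by a multiplier with a $J$-spectral factor $\Psi$ of degree $2d+2$ and $\|\Psi_{12}\Psi_{22}^{-1}\|_\infty=\eta$. The interconnection of $\tau\Delta_1$ and $\Delta_2$ is well-posed and stable for all $\tau\in[0,1]$. If $\Phi$ is a certificate for $(\tau\Delta_1,\Delta_2)$ with $\tau\in(0,1]$, then
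\begin{enumerate}
\item[(a)] $\tau\le(1-\eta)^2/(1+\eta)^2+\delta$, if $\Phi$ is lower triangular and square;
\item[(b)] $\tau\le1-\eta^2+\delta$, if $\Phi$ is lower triangular, and is of Goh type or has at most $d$ delays;
\item[(c)] $\tau\le\delta$, if $\Phi$ is upper triangular, and is square, is of Goh type or has at most $d$ delays.
\end{enumerate}
\end{theorem}

\begin{proof}
We may decrease $\delta$ so that $\delta<1$ and $\tau_1=(1-\eta)^2/(1+\eta)^2+\delta/2\le1$. Take $\rho=1-\delta/2$ and an integer $n>36/\delta$. Choose $\gamma$ close to $1$ and $R\ge R_0$ large, so that $1-\gamma^2+g<\delta/4$ and Lemma~\ref{lem:square} applies at $\tau_1$. Use the systems~\eqref{eq:pair}. Lemma~\ref{lem:pair} gives separation, well-posedness and stability.

By Lemma~\ref{lem:valid}, a certificate yields a $\rho\tau$-valid filter of the same class, and $\tau\le\rho\tau+\delta/2$. Part (a) now follows from Lemma~\ref{lem:square}, and part (b) from Lemma~\ref{lem:tall}. Part (c) also follows from Lemma~\ref{lem:tall}, since a valid square upper triangular filter is of Goh type by Lemma~\ref{lem:square}.
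\end{proof}

\begin{corollary}\label{cor}
For every $\delta>0$ there is a well-posed pair of scalar linear time-varying systems, separated by a multiplier with a second-order $J$-spectral factor, such that:
\begin{enumerate}
\item[(i)] for $\tau\in(\delta,1]$, the pair $(\tau\Delta_1,\Delta_2)$ has no lower or upper triangular certificate that is rational, square or of Goh type;
\item[(ii)] the pair $(\Delta_1,\Delta_2)$ has a lower triangular certificate with finitely many delays.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $d=0$, with $1-\eta^2\le\delta/2$, and with $\delta/2$ in place of $\delta$. Since $(1-\eta)^2/(1+\eta)^2\le1-\eta^2$, this gives (i). Part (ii) is Theorem~\ref{thm:upper}(c).
\end{proof}

\subsection{Discussion}\label{sec:disc}

By Corollary~\ref{cor}, the conic sector condition can be arbitrarily more conservative than the IQC theorem. This remains true with the best time-invariant centre and weights, and whichever of the two systems is placed inside the sector. The corollary also shows that delays can be indispensable in a triangular proof, even though the multiplier is rational and the separation is strict. There is no conflict with rational approximation, because a delay is not a limit of rational functions in the $\Hi$ norm.

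No such example exists when one system is linear and time-invariant. If $\Delta_2=G\in\Hi$ and the loop is well-posed and stable, then $\|\Delta_1v\|_T\le k\|v-G\Delta_1v\|_T$ for some $k$. So $k^2\|v-Gw\|_T^2-\|w\|_T^2$ is the form of a square upper triangular certificate. This applies to the example in Section~5 of \citet{CS17}, where $G=1/2$. In fact the multiplier of that example has the upper triangular $J$-spectral factor
\[
\frac1{\sqrt3}\begin{bmatrix}3&\frac{2-s}{s+1}\\[2pt]0&\frac{2(s+2)}{s+1}\end{bmatrix}.
\]
Here $\eta=1/2$. For every pair that this multiplier separates, Theorem~\ref{thm:upper} gives a square lower triangular certificate for $\tau\le1/9$, and a rational one for $\tau<3/4$.

The constants are sharp in the worst case over pairs with a given $\eta$, and a particular pair may do better. The negative results concern time-invariant filters without a terminal cost. They do not limit methods that use triangular factors only in the frequency domain, or together with a terminal cost as in \citet{Sch25}.

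\section{Conclusion}\label{sec:con}

For rational positive-negative multipliers, we have found the exact worst-case cost of replacing a $J$-spectral factor by a lower triangular filter. Square filters retain the fraction $(1-\eta)^2/(1+\eta)^2$ of the gain. Rational filters, filters of Goh type and filters with a fixed number of delays retain the fraction $1-\eta^2$. With an unrestricted finite number of delays nothing is lost, but the number required cannot be bounded in terms of $\eta$ alone. We have not determined the smallest number of delays needed for a given multiplier.

\appendix

\section{Proof of Theorem~\ref{thm:upper}(c)}\label{app:delay}

The idea is to average over horizons. This turns the energy stored in $Y$ into its time integral, which a triangular filter can represent.

We keep the normalization used in the proof of Theorem~\ref{thm:upper}. Since $V_T\ge V^\tau_T$ and $\Delta_1$ is bounded, there are $\mu,\mu'>0$ such that, for all $T$,
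\begin{equation}\label{eq:strict}
\pm\big(V_T(x)+\mu\|v\|_T^2\big)\ge\mu'\|x\|_T^2 .
\end{equation}
The upper sign holds on the graph of $\tau\Delta_1$, and the lower sign on the inverse graph of $\Delta_2$.

Since $\|Y\|_\infty<1$, the bounded real lemma gives $L,E\in\RH$, with $E$ strictly proper, such that
\[
|w|^2-|Yw|^2=|Lw|^2+\tfrac{\mathrm d}{\mathrm dt}|Ew|^2
\]
almost everywhere, for every input $w$. Here $|Ew|^2$ is the quadratic storage function. Put $Av=(v,Zv)$, $Bw=(Yw,-w)$ and
\[
q=(1+\mu)|v|^2-|Zv|^2+2(Av)^\top Bw-|Lw|^2 .
\]
Then $V_T(x)+\mu\|v\|_T^2$ is the integral over $[0,T]$ of $q_0=q-\frac{\mathrm d}{\mathrm dt}|Ew|^2$.

For a positive, nondecreasing, right-continuous weight $\varphi$ on $[0,\infty)$, write
\[
I_\varphi[q]=\int_0^T\varphi(T-t)q(t)\,\mathrm dt=\varphi(0)\int_0^Tq+\int_{(0,T]}\Big(\int_0^{T-u}q\Big)\mathrm d\varphi(u).
\]
By this classical identity, an inequality that holds over every horizon also holds with the weight $\varphi$. In particular $I_\varphi[|Gx|^2]\le\|G\|_\infty^2I_\varphi[|x|^2]$ for $G\in\Hi$, and~\eqref{eq:strict} gives
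\begin{equation}\label{eq:weighted}
\pm I_\varphi[q_0]\ge\mu' I_\varphi[|x|^2].
\end{equation}

For $h\in(0,1)$ take $\varphi(t)=h+\min(t,1/h)$. Let $\psi$ be a nondecreasing step function with finitely many steps and $(1-h)\varphi\le\psi\le\varphi$. Define
\[
Q_T(x)=I_\psi\big[q-h|Bw|^2\big]-\|Ew\|_T^2 .
\]
In the identity
\[
q-h|Bw|^2=(1+\mu)|v|^2+h^{-1}|Av|^2-|Zv|^2-|h^{-1/2}Av-h^{1/2}Bw|^2-|Lw|^2,
\]
the positive squares involve only $v$. Each step of $\psi$ contributes a positive multiple of a delayed copy of these squares. Hence $Q_T$ is the form of a lower triangular filter with finitely many delays.

Integration by parts gives
\[
Q_T(x)-I_\varphi[q_0]=\big(I_\psi[q]-I_\varphi[q]\big)-hI_\psi[|Bw|^2]-\|Ew\|_{T-1/h}^2+h|(Ew)(T)|^2 .
\]
The first two terms are $O(h)I_\varphi[|x|^2]$. So is the third, because $\varphi(t)\ge1/h$ for $t\ge1/h$. If $e$ is the impulse response of $E$, the Cauchy--Schwarz inequality gives
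\[
h|(Ew)(T)|^2\le I_\varphi[|w|^2]\int_0^\infty\frac{h}{\varphi(t)}\|e(t)\|^2\,\mathrm dt .
\]
The last integral tends to zero with $h$, by dominated convergence. Thus for small $h$ we have $|Q_T(x)-I_\varphi[q_0]|\le\frac12\mu'I_\varphi[|x|^2]$ for all $x$ and $T$. By~\eqref{eq:weighted} and $\varphi\ge h$, we get $\pm Q_T(x)\ge\frac12\mu'h\|x\|_T^2$ on the two graphs. \qed

\section{Proof of Lemma~\ref{lem:square}}\label{app:square}

Since $V_t(0,w)\le0$, condition~\eqref{eq:S2} gives $\|\Phi_{22}w\|_0^2\ge\epsilon\|w\|_0^2$. By density this holds on $\Lt(-\infty,0]$. Apply it to the real and imaginary parts of $e^{st}$ and add. This gives $|\Phi_{22}(s)|^2\ge\epsilon$ for $\operatorname{Re}s>0$, which proves the first claim.

Now let $\Phi$ be square, lower triangular and $\tau$-valid. At each frequency consider the closed discs
\[
K=\{\zeta\in\mathbb C:|\Phi_{21}+\Phi_{22}\zeta|\le|\Phi_{11}|\},\qquad K_0=\{\zeta\in\mathbb C:|Z+\zeta|\le|1+Y\zeta|\}.
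\]
The centre of $K$ is $c=-\Phi_{21}/\Phi_{22}\in\Hi$. The centre $c_0$ and radius $r_0$ of $K_0$ satisfy
\[
c_0=\frac{\overline Y-Z}{1-\eta^2},\qquad r_0^2=|c_0|^2+\frac{1-\gamma^2}{1-\eta^2}.
\]

For a scalar test signal $a$ and a rational number $u\ge0$, define $x$ by $\Psi(v,w/\tau)=(a,a(\cdot-u))$. It satisfies the hypothesis of~\eqref{eq:S1} for every $T$. Let $T\to\infty$ and use Parseval's theorem. Since $a$ is arbitrary, for almost every $\omega$ and all such $u$,
\[
\tau\,\frac{e^{-j\omega u}-Z}{1-Ye^{-j\omega u}}\in K .
\]
For $\omega\ne0$ these points are dense in $\tau\,\partial K_0$, so $\tau K_0\subset K$. In the same way, \eqref{eq:S2} applied to $\Psi x=(a(\cdot-u),a)$ shows that $K$ does not meet $\partial K_0$. Both discs contain $0$, so $K\subset K_0$. Comparing radii in the two inclusions gives
\begin{equation}\label{eq:ellipse}
|c-\tau c_0|+|c-c_0|\le(1-\tau)r_0\qquad\text{almost everywhere.}
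\end{equation}

Suppose that such filters exist along a sequence with $\gamma\to1$ and $R\to\infty$. Put $b_0=(1-s)/(1+s)$ and $c_*=(1+\eta\overline{b_0})/(1-\eta^2)$. Then $c_0\to c_*$ and $r_0\to|c_*|$, pointwise and boundedly. By~\eqref{eq:ellipse} the centres $c$ are uniformly bounded, so a subsequence has a weak-$*$ limit $c_\infty\in\Hi$. Integrate~\eqref{eq:ellipse} over an arbitrary bounded interval, and use weak lower semicontinuity of the $\mathcal L_1$ norm. This yields
\[
|c_\infty-\tau c_*|+|c_\infty-c_*|\le(1-\tau)|c_*|\qquad\text{almost everywhere.}
\]
This is the equality case of the triangle inequality, so $c_\infty=\lambda(\omega)c_*$ with $\lambda(\omega)\in[\tau,1]$.

The function $(1-\eta^2)(1+\eta b_0)c_\infty\in\Hi$ therefore has the real boundary values $\lambda|1+\eta b_0|^2$, and so it is constant. Frequencies near $0$ show that the constant is at least $\tau(1+\eta)^2$. Frequencies near $\infty$ show that it is at most $(1-\eta)^2$. This contradicts the choice of $\tau$. \qed

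\section{Proof of Lemma~\ref{lem:tall}}\label{app:tall}

We first treat a lower triangular filter. For use in Step~7, let the conclusions of~\eqref{eq:S1} and~\eqref{eq:S2} take the symmetric form $Q_T\ge\epsilon_1\|x\|_T^2$ and $Q_T\le-\epsilon_2\|x\|_T^2$, where $\epsilon_1,\epsilon_2\ge0$ and $\epsilon_1+\epsilon_2>0$. We may assume $\tau>g$.

\emph{Step 1: a time scale free of delays.}
If $R^2>2n^3$, the $d+1$ intervals $R^{-2k}[1/n,2n^2]$, $0\le k\le d$, are disjoint. If $\Phi$ has at most $d$ delays, choose a $k$ whose interval contains none of them. Otherwise $\Phi$ is of Goh type, and we take $k=0$. Rescale time by $R^{2k}$, which preserves~\eqref{eq:S1} and~\eqref{eq:S2}. In the first case no delay now lies in $[1/n,2n^2]$. In both cases the rescaled $b(j\omega)$ tends to $(-1)^kb_0(j\omega)$ for $\omega\ne0$ as $R\to\infty$, where $b_0=(1-s)/(1+s)$.

\emph{Step 2: slow signals.}
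For signs $\varsigma_0,\dots,\varsigma_{n-1}\in\{\pm1\}$ put
\[
f(t)=\sqrt2\,e^t\,\mathbf 1_{(-n,0]}(t),\qquad w_\varsigma(t)=\sum_{i=0}^{n-1}\varsigma_if(t+in).
\]
The signal $w_\varsigma$ is supported in $[-n^2,0]$, with $|w_\varsigma|\le\sqrt2$ and $\|w_\varsigma\|^2\le n$.

If $\dot\xi=-\xi+w$ with zero initial state, then $b_0w=2\xi-w$ and $\|w\|_t^2-\|b_0w\|_t^2=2\xi(t)^2$. For $w=w_\varsigma$ this is at most $4$. For $w=f$ and $t\in[-1/n,0]$ it equals
\[
(e^t-e^{-2n-t})^2\ge1-2/n-2e^{-2n}>1-3/n .
\]
Also $N_t(w)=(1-\eta^2)\|w\|_t^2+\eta^2(\|w\|_t^2-\|bw\|_t^2)\ge\|w\|_t^2-\|bw\|_t^2$. For each of these finitely many signals, $bw\to(-1)^kb_0w$ in $\Lt$ as $R\to\infty$. So there is $R_0$, depending only on $n$ and $d$, such that for $R\ge R_0$,
\begin{equation}\label{eq:slow}
\min_{t\in[-1/n,0]}N_t(f)>\alpha:=1-\frac3n,\qquad \sup_tN_t(w_\varsigma)\le(1-\eta^2)n+5 .
\end{equation}
From now on $R$ is fixed, and $o(1)$ refers to a pulse width $h\to0$.

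\emph{Step 3: a short pulse.}
We have $|\Pi_{12}(\infty)|=\eta+\gamma$. So we can choose $x_0=(v_0,w_0)\in\mathbb R^2$ with
\[
(1-\gamma^2)v_0^2=(1-\eta^2)w_0^2=g,\qquad 2\Pi_{12}(\infty)v_0w_0=1 .
\]
Put $\theta=1+g(\tau-\tau^{-1})$, so that $0<\tau-g\le\tau\theta\le1$. Let $p=h^{-1/2}x_0\mathbf 1_{[-1/n,-1/n+h]}$, with $h<1/n$.

For $G\in\RH$, the signal $Gp-G(\infty)p$ is $O(h^{1/2})$ in both $\Lt$ and $\mathcal L_\infty$, since $p$ has $\mathcal L_1$ norm $O(h^{1/2})$. During the pulse, the integrands of $V_t(p)$ and $V_t^\tau(p)$ are therefore $h^{-1}+O(1)$ and $\theta h^{-1}+O(1)$. Afterwards they contribute $O(h)$ in total. Hence, for small $h$ and all $t$, we have $V_t(p)\le1+o(1)$ and $V_t^\tau(p)\ge0$. After the pulse, $V_t^\tau(p)=\theta+o(1)$. These estimates are uniform in $t$.

\emph{Step 4: the pulse at the end of $f$.}
Let $x=(0,f)\pm\sqrt\alpha\,p$. For $t\le-1/n$ we have $V_t(x)=-N_t(f)\le0$. Up to $o(1)$ in $\Lt$, the signal $\Psi p$ has bounded norm and is supported on an interval of length $h$. So the cross term in $V_t(x)$ is $o(1)$, uniformly in $t$. By~\eqref{eq:slow}, for $t\in[-1/n,0]$ and small $h$,
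\[
V_t(x)\le-N_t(f)+\alpha+o(1)<0 .
\]
Apply~\eqref{eq:S2} at $T=0$ and average over the two signs. With $F=\|\Phi_{22}f\|_0^2$, this gives
\begin{equation}\label{eq:A}
\alpha\,Q_0(p)\le F-\epsilon_2\|f\|^2 .
\end{equation}

\emph{Step 5: moving the pulse into the past.}
We claim that for small $h$ there is a test signal $p'$ such that
\begin{enumerate}
\item[(i)] $V_t^\tau(p')\ge0$ for all $t$, and $V_t^\tau(p')\ge\theta-o(1)$ for $t\ge-n^2$;
\item[(ii)] $\Psi\diag(1,\tau^{-1})p'$ has norm $o(1)$ in $\Lt[-n^2,\infty)$;
\item[(iii)] $Q_0(p')\le Q_0(p)+o(1)$.
\end{enumerate}
If $\Phi$ has at most $d$ delays, let $p'$ be the same pulse started at time $-2n^2$. Step~3 gives (i) and (ii). Up to $o(1)$ in $\Lt$, the signal $\Phi p$ is the sum of the disjointly supported pulses $\Phi^{(i)}(\infty)p(\cdot-t_i)$, and likewise for $p'$. No $t_i$ lies in $[1/n,2n^2]$, so the same indices $i$ contribute before time $0$ in both cases. This gives (iii).

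If $\Phi$ is of Goh type, we use the extension argument of \citet{Goh96}. Write $p=(v,w)$ and set $\tilde v=\Phi_{11}^{-1}P_0\Phi_{11}v$. Let $\tilde w$ equal $w$ for $t\le0$ and $-\tau Z\tilde v$ for $t>0$. Then $\tilde p=(\tilde v,\tilde w)$ is a test signal that agrees with $p$ up to time $0$. After time $0$ both $Z\tilde v+\tilde w/\tau$ and $\Phi_{11}\tilde v$ vanish. So, for $t\ge0$, $V_t^\tau(\tilde p)$ is nondecreasing and $Q_t(\tilde p)$ is nonincreasing. Take $p'=\tilde p(\cdot+T_h)$, where $T_h\ge n^2$ is so large that the norm in (ii) is at most $h$. Then (i)--(iii) hold.

\emph{Step 6: the pulse before $n$ copies of $f$.}
Put $\beta=((1-\eta^2)n+6)/(\tau\theta)$ and $x=\sqrt\beta\,p'+(0,w_\varsigma)$. For $t\le-n^2$ we have $V_t^\tau(x)\ge0$ by (i). For $t\in[-n^2,0]$ and small $h$, properties (i), (ii) and~\eqref{eq:slow} give
\[
V_t^\tau(x)\ge\beta\theta-\tau^{-1}\big((1-\eta^2)n+5\big)-o(1)=\tau^{-1}-o(1)>0 .
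\]
Apply~\eqref{eq:S1} at $T=0$ and average over all choices of signs, which removes the cross terms. Since $\|\Phi_{22}f\|_T$ is nondecreasing in $T$,
\begin{equation}\label{eq:B}
\beta\,Q_0(p')\ge\sum_{i=0}^{n-1}\|\Phi_{22}f\|_{in}^2+n\epsilon_1\|f\|^2\ge n\big(F+\epsilon_1\|f\|^2\big).
\end{equation}

The numbers $Q_0(p)$ are bounded as $h\to0$. Let $q_*$ be a limit point. By \eqref{eq:A}, \eqref{eq:B} and (iii), we have $q_*\ge0$ and
\[
(\beta/n-\alpha)\,q_*\ge(\epsilon_1+\epsilon_2)\|f\|^2>0 .
\]
Hence $\alpha<\beta/n$, that is, $\tau\theta(1-3/n)<1-\eta^2+6/n$. Since $\tau-g\le\tau\theta\le1$, we obtain $\tau<1-\eta^2+9/n+g$.

\emph{Step 7: upper triangular filters.}
Put $(v,w)=(w'/\tau,v')$ and $Q_T'(v',w')=-Q_T(v,w)$. If $\Phi$ is upper triangular, then $Q'_T$ is the form of a lower triangular filter of the same class. Let $V'$ be the form $V$ with $Y$ and $Z$ exchanged. Then
\[
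V_t'^{\,\tau}(v',w')=-\tau V_t(v,w),\qquad V_t'(v',w')=-\tau V_t^\tau(v,w).
\]
So $Q'$ satisfies the symmetric versions of~\eqref{eq:S1} and~\eqref{eq:S2} for $V'$, with $\epsilon_1>0$ and $\epsilon_2=0$.

Steps 1--6 used only three properties of~\eqref{eq:ex}: $Y=\pm\eta b$ up to a time scaling, $Z\in\RH$ has modulus $\gamma$, and $|Y(\infty)-Z(\infty)|=\eta+\gamma$. These persist when $(Y,\eta)$ and $(Z,\gamma)$ are exchanged. Therefore $\tau<1-\gamma^2+9/n+g$. \qed

\end{document}
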